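\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\title{An Ashbaugh--Benguria inequality for the vector Laplacian on symmetric or flat convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the ratio $\lambda_2/\lambda_1$ of the first two Maxwell eigenvalues of a perfectly conducting cavity in $\R^3$. We prove that it does not exceed the \emph{planar} Ashbaugh--Benguria constant $j_{1,1}^2/j_{0,1}^2\approx 2.539$ if the cavity is convex and either has at least two non-trivial rotational symmetries, or is sufficiently flat, or is sufficiently close to a short circular cylinder. In these classes equality holds exactly for the short circular cylinders, namely those whose height is at most $0.934\ldots$ times the radius. For all convex cavities, and all smooth mean convex ones, we prove that $\lambda_2\le 3\lambda_1$.
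\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with connected boundary and unit outer normal $\nu$. This paper deals with the Maxwell eigenvalue problem
\begin{equation}\label{pb}
\begin{cases}
\curl\curl u=\lambda u &\text{in }\Omega,\\
\dv u=0 &\text{in }\Omega,\\
u\times\nu=0 &\text{on }\partial\Omega,
\end{cases}
\end{equation}
whose eigenvalues, repeated according to multiplicity, form a divergent sequence $0<\lambda_1^\Omega\le\lambda_2^\Omega\le\dots$.

Krej\v{c}i\v{r}\'{\i}k, Lamberti and Zaccaron \cite{klz} showed that the Faber--Krahn inequality has no counterpart for \eqref{pb}: at fixed volume or fixed perimeter, $\lambda_1^\Omega$ has infimum $0$ and supremum $+\infty$. The flat cuboids that they use for the volume constraint have the same low eigenvalues as a plane membrane. This suggests that the classical isoperimetric inequalities may survive for convex cavities, provided that they are scale invariant and are taken with their \emph{two-dimensional} constants. We examine from this point of view the ratio of the first two eigenvalues.

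Let $j_{m,k}$ be the $k$-th positive zero of the Bessel function $J_m$, and $j'_{1,1}$ the first positive zero of $J_1'$. We set
\[
\beta=\frac{j_{1,1}}{j_{0,1}},\qquad \kappa=\frac{\pi}{\sqrt{j_{1,1}^2-(j'_{1,1})^2}},
\]
so that $\beta^2\approx2.5387$ and $\kappa\approx0.9349$. A \emph{pillbox} is a right circular cylinder, and we call it \emph{short} if its height is at most $\kappa$ times its radius. We prove that
\begin{equation}\label{main}
\lambda_2^\Omega\le\beta^2\lambda_1^\Omega,\quad\text{with equality if and only if $\Omega$ is a short pillbox,}
\end{equation}
for every bounded \emph{convex} domain $\Omega$ in any of the following classes.
\begin{itemize}
\item[(a)] Domains that are invariant under at least two rotations different from the identity (Theorem~\ref{thm:sym}). Examples are convex solids of revolution, convex domains with an axis of symmetry of order at least three, and convex domains with three orthogonal planes of symmetry.
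\item[(b)] Domains contained in a slab of width $\varepsilon(\lambda_1^\Omega)^{-1/2}$, where $\varepsilon>0$ is a universal constant (Theorem~\ref{thm:flat}).
\item[(c)] Domains sufficiently close in the Hausdorff distance to a given short pillbox (Theorem~\ref{thm:flat}).
\end{itemize}
No symmetry is required in (b) and (c), and no smoothness in any of the three cases. By Savo's estimate \cite[Thm.~1.1]{savo}, see also \cite[Rem.~4]{klz}, condition (b) holds as soon as the shortest axis of the John ellipsoid of $\Omega$ is a small enough fraction of the middle one.

For every bounded convex domain, and every bounded $C^2$ domain with non-negative mean curvature, we prove in Theorem~\ref{thm:three} that
\begin{equation}\label{three}
\lambda_2^\Omega\le3\lambda_1^\Omega.
\end{equation}
Both \eqref{main} and \eqref{three} fail for suitable symmetric dumbbell domains, see Remark~\ref{rem:dumb}. We expect \eqref{main} to hold for all convex domains, but we do not prove this.

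Physically, $u$ is the electric field of a resonant mode of a cavity with perfectly conducting walls, and $\lambda_2^\Omega/\lambda_1^\Omega$ measures how well the fundamental mode is separated from the others. The pillbox is the standard model of an accelerating cavity. According to \eqref{main}, short pillboxes have the best mode separation among all convex cavities of revolution. The ball, whose first eigenvalue is triple, has the worst possible one.

For the Dirichlet Laplacian in the plane, the constant $3$ is due to Payne, P\'olya and Weinberger \cite{ppw}, and the sharp constant $\beta^2$ to Ashbaugh and Benguria \cite{ab}. The sharp bound for the Neumann Laplacian on convex domains was found recently by Tang and Zhang \cite{tz}. For problem \eqref{pb}, shape derivatives are computed in \cite{lz}, and thin limits in \cite{fp,hmps}. Henrot, Mazari-Fouquer, Privat and Stantejsky \cite{hmps} prove that $|\partial\Omega|\lambda_1^\Omega$ has a positive infimum among convex domains and conjecture that it is not attained. We are not aware of an earlier sharp bound for the ratio of Maxwell eigenvalues. Note that (b) does not follow from convergence to a limiting problem, since \eqref{main} is an exact inequality at positive thickness.

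The energy space that we use is $X_N(\Omega)=H_0(\curl,\Omega)\cap H(\dv,\Omega)$, with the quadratic form of the vector Laplacian
\[
Q(v)=\int_\Omega|\curl v|^2+|\dv v|^2 .
\]
Our trial fields are products of a first eigenvector $u$ with the radial multipliers of \cite{ab}, taken around an axis. Since $|u|$ does not vanish on $\partial\Omega$, the symmetrization argument of \cite{ab} is not available. We replace it by a weighted integral inequality, in which the equation, the Gaffney inequality and a Rellich-type identity are combined so that the problem loses one dimension. For the Dirichlet Laplacian, a radial estimate that avoids symmetrization appears in \cite{ltz}. In the vectorial case an error term remains, which is quadratic in the part of $u$ orthogonal to the axis. In case (a) we absorb it by means of a Poincar\'e inequality of Cordero-Erausquin and Rotem \cite{cer} on the cross-sections of $\Omega$. In cases (b) and (c) we absorb it by tilting the axis.

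\section{Cylinders}

Let $\omega\subset\R^2$ be a bounded simply connected Lipschitz domain, with Dirichlet eigenvalues $\mu_{k,\mathcal D}^\omega$ and positive Neumann eigenvalues $\mu_{k,\mathcal N}^\omega$, $k\ge1$. By \cite{cosdau}, the eigenvalues of \eqref{pb} in $\omega\times(0,h)$ are
\begin{equation}\label{prod}
\mu_{k,\mathcal D}^\omega+\frac{n^2\pi^2}{h^2}\quad(n\ge0),\qquad
\mu_{k,\mathcal N}^\omega+\frac{n^2\pi^2}{h^2}\quad(n\ge1).
\end{equation}

\begin{Pro}\label{pro:pill}
Statement \eqref{main} holds if $\Omega$ is a pillbox.
\end{Pro}

\begin{proof}
Let the radius be $1$ and let $t=(j'_{1,1})^2+\pi^2/h^2$, which is a multiple eigenvalue. If $t\le j_{0,1}^2$, then $\lambda_1^\Omega=\lambda_2^\Omega$. Otherwise $\lambda_1^\Omega=j_{0,1}^2$ and $\lambda_2^\Omega=\min\{j_{1,1}^2,t\}$. Finally, $t\ge j_{1,1}^2$ if and only if $h\le\kappa$.
\end{proof}

Thus, in order to prove \eqref{main} for a domain $\Omega$, it suffices to show that $\lambda_2^\Omega\ge\beta^2\lambda_1^\Omega$ forces $\Omega$ to be a pillbox.

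We write $x=(x',x_3)$ and $r=|x'|$, and we denote by $e_r,e_\theta,e_3$ the cylindrical frame. For a vector field $v$ we set $v'=(v_1,v_2)$, $v_r=v\cdot e_r$ and $v_\theta=v\cdot e_\theta$. The gradient in $x'$ is $\nabla'$. The first eigenspace of a short pillbox of radius $j_{0,1}$ around the $x_3$-axis is spanned by $J_0(r)e_3$.

\begin{Rem}\label{rem:dumb}
Let $\omega$ be the union of two unit disks with centres at distance $2-\delta$, and let $\Omega=\omega\times(0,5)$. This domain is invariant under three half-turns. Since points have zero capacity, $\mu_{1,\mathcal N}^\omega\to0$ as $\delta\to0^+$. Cutting $\omega$ into two convex halves and using \cite{pw} gives $\mu_{2,\mathcal N}^\omega\ge\pi^2/4$. Also $\mu_{1,\mathcal D}^\omega\ge\pi^2/4$, because $\omega$ lies in a strip of width $2$. By \eqref{prod}, $\lambda_2^\Omega/\lambda_1^\Omega\to4$.
\end{Rem}

\section{Mean convex domains}

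In this section $\Omega$ is a bounded domain which is either convex, or of class $C^2$ with non-negative mean curvature. In both cases $X_N(\Omega)\subset H^1(\Omega)^3$ and the Gaffney inequality holds with constant one:
\begin{equation}\label{gaffney}
\int_\Omega|\nabla v|^2\le Q(v)\qquad\text{for all }v\in X_N(\Omega),
\end{equation}
see \cite[\S2]{abdg} and \cite{mitrea}. From now on we drop the superscript $\Omega$ when no confusion can arise. We denote by $u$ an eigenvector for $\lambda_1$ with $\int_\Omega|u|^2=1$, and we set
\[
\rho=|u|^2,\qquad S=\tfrac12\nabla\rho+u\times\curl u .
\]
Since $u$ is real analytic, $\rho>0$ almost everywhere in $\Omega$. The following theorem relies on Lemmas~\ref{lem:gap} and~\ref{lem:master} below.

\begin{Thm}\label{thm:three}
If $\Omega$ is a bounded domain which is convex, or of class $C^2$ with non-negative mean curvature, then $\lambda_2^\Omega\le3\lambda_1^\Omega$.
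\end{Thm}

\begin{proof}
We may assume that $t=\lambda_2-\lambda_1>0$. Choose coordinates such that $\int_\Omega x\rho=0$ and the vector $\int_\Omega|u|u$ is a multiple of $e_3$. By the Cauchy--Schwarz inequality, $|\int_\Omega|u|u|^2\le\int_\Omega u_3^2$. Hence Lemma~\ref{lem:gap} gives
\[
t\int_\Omega r^2\rho\le2,\qquad t\int_\Omega|u'|^2\le\int_\Omega|\nabla u|^2-\big|\nabla|u|\big|^2 .
\]
Lemma~\ref{lem:master} with $\eta=1$ and $X=\frac t2(x',0)$ yields
\[
\int_\Omega|\nabla u+u\otimes X|^2+2t-2\lambda_1-\frac{t^2}2\int_\Omega r^2\rho\le t\int_\Omega|u'|^2 .
\]
Since
\[
|\nabla u+u\otimes X|^2=\big|\nabla|u|+|u|X\big|^2+|\nabla u|^2-\big|\nabla|u|\big|^2,
\]
the first integral on the left is at least as large as the right-hand side. Therefore $2t-2\lambda_1-t\le0$.
\end{proof}

\begin{Lem}\label{lem:gap}
If $g$ is a Lipschitz function with $\int_\Omega g\rho=0$, then
\begin{equation}\label{gap}
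(\lambda_2-\lambda_1)\int_\Omega g^2\rho\le\int_\Omega|\nabla g|^2\rho .
\end{equation}
Moreover,
\begin{equation}\label{gapdir}
(\lambda_2-\lambda_1)\Big(1-\Big|\int_\Omega|u|u\Big|^2\Big)\le\int_\Omega|\nabla u|^2-\big|\nabla|u|\big|^2 .
\end{equation}
\end{Lem}

\begin{proof}
By the Helmholtz decomposition, the spectrum of $Q$ on $X_N(\Omega)$ is the union of the spectrum of \eqref{pb} and that of the Dirichlet Laplacian. Let $\psi$ be an eigenfunction for the first Dirichlet eigenvalue $\mu$. The fields $\psi e$, $e\in\R^3$, have Rayleigh quotient $\mu$, so $Q$ has at least three eigenvalues in $[0,\mu]$. Since $\mu$ is a simple Dirichlet eigenvalue, $\lambda_2\le\mu$; a stronger result is proved in \cite{roh}. Consequently $Q(v)\ge\lambda_2\int_\Omega|v|^2$ for all $v\in X_N(\Omega)$ orthogonal to $u$.

We have $\dv(gu)=\nabla g\cdot u$ and
\[
|\curl(gu)|^2=\curl u\cdot\curl(g^2u)+|\nabla g\times u|^2 .
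\]
Testing the equation with $g^2u$, we obtain
\begin{equation}\label{ims}
Q(gu)=\int_\Omega(\lambda_1g^2+|\nabla g|^2)\rho
\end{equation}
for every Lipschitz function $g$, and \eqref{gap} follows.

The same computation applies to $g_i-\int_\Omega g_i\rho$, where $g_i=u_i(\rho+\delta)^{-1/2}$ and $\delta>0$. Indeed, $g_iu$ and $g_i^2u$ are smooth functions of $u$ with bounded differentials, so they belong to $H^1(\Omega)^3$, and their traces are normal to $\partial\Omega$. The function $\rho\sum_i|\nabla g_i|^2$ is bounded by $|\nabla u|^2$ and converges almost everywhere to $|\nabla u|^2-|\nabla|u||^2$ as $\delta\to0$. Summing over $i$ and passing to the limit gives \eqref{gapdir}.
\end{proof}

\begin{Lem}\label{lem:master}
For every Lipschitz vector field $Y$ we have
\begin{equation}\label{rellich}
\int_\Omega\rho\dv Y-u\cdot(DY)u=-\int_\Omega Y\cdot S .
\end{equation}
Moreover, let $\eta\ge0$ be a function and $X$ a vector field such that $\sqrt\eta$ is Lipschitz, $\sqrt\eta\,X$ is bounded, and $Y=2\eta X-\nabla\eta$ is Lipschitz. Then
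\begin{multline}\label{master}
\int_\Omega\eta\big(|\nabla u+u\otimes X|^2+|\curl u+X\times u|^2\big)\\
+\int_\Omega\big(\dv Y-2\lambda_1\eta-2\eta|X|^2\big)\rho
\le\int_\Omega u\cdot(DY)u-\eta(X\cdot u)^2 .
\end{multline}
\end{Lem}

\begin{proof}
The field $\rho Y-(u\cdot Y)u$ belongs to $W^{1,1}(\Omega)^3$. It is tangent to $\partial\Omega$, because $u$ is normal. Since $\dv u=0$ and $(u\cdot\nabla)u=\frac12\nabla\rho-u\times\curl u$, its divergence is $Y\cdot S+\rho\dv Y-u\cdot(DY)u$. This proves \eqref{rellich}.

Applying \eqref{gaffney} to $\sqrt\eta\,u$ and using \eqref{ims}, we get
\[
\int_\Omega\eta|\nabla u|^2+\tfrac12\nabla\eta\cdot\nabla\rho\le\lambda_1\int_\Omega\eta\rho .
\]
Testing the equation with $\eta u$, we get
\[
\int_\Omega\eta|\curl u|^2+\nabla\eta\cdot(u\times\curl u)=\lambda_1\int_\Omega\eta\rho .
\]
The first integrand in \eqref{master} equals
\[
\eta\big(|\nabla u|^2+|\curl u|^2+2X\cdot S+2|X|^2\rho-(X\cdot u)^2\big).
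\]
By the sum of the two previous relations, its integral is at most
\[
\int_\Omega2\lambda_1\eta\rho+Y\cdot S+2\eta|X|^2\rho-\eta(X\cdot u)^2 .
\]
It remains to use \eqref{rellich}.
\end{proof}

\section{Symmetric domains}

We first choose the weights in Lemma~\ref{lem:master} in such a way that nothing is lost for a pillbox. Let $R=j_{0,1}$, $D=\{x'\in\R^2:r<R\}$ and $\gamma=\beta^2-1$. For $0\le r<R$ we set
\[
z=J_0(r),\qquad\chi=-\frac{z'}z,\qquad w=\frac{J_1(\beta r)}{J_0(r)},\qquad d=R^2-r^2 .
\]
The function $w$ is the multiplier of \cite{ab}. It is analytic up to $r=R$, and we extend it by $w(R)$ for $r\ge R$. Next we define, for $0\le r<R$,
\begin{equation}\label{weights}
\begin{gathered}
\eta=\frac{w(R)^2-w^2}2,\qquad b=\frac{2\eta\chi-\eta'}r,\qquad a=(rb)'-\eta\chi^2,\\
p=\eta z^2,\qquad\sigma=bz^2,
\end{gathered}
\end{equation}
and we extend these five functions by zero. Note that $p'=-r\sigma$. Finally, for all $r>0$ we set
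\[
W=(w')^2+\frac{w^2}{r^2}-\gamma w^2 .
\]
The properties of these functions are collected in Lemma~\ref{lem:bessel} below.

We say that the $x_3$-axis is \emph{balanced} if $\int_\Omega w(r)e_r\,\rho=0$.

\begin{Pro}\label{pro:key}
Let $\Omega$ be a bounded convex domain with $\lambda_1=1$ and $\lambda_2\ge\beta^2$, and assume that the $x_3$-axis is balanced. Let $C=\Omega\cap(D\times\R)$ and $F=u/z$ in $C$. Then $\int_\Omega W\rho\ge0$ and
\begin{equation}\label{key}
\int_Cp\big(|\nabla F|^2+|\curl F|^2\big)+\int_C(b-a)z^2F_r^2+\int_{\Omega\setminus C}|W|\rho\le\int_C\sigma|F'|^2 .
\end{equation}
If $F'=0$, then $\Omega$ is a pillbox.
\end{Pro}

\begin{proof}
Applying \eqref{gap} to the two components of $we_r$ and summing gives $\int_\Omega W\rho\ge0$. Since $W<0$ for $r\ge R$, this means that
\begin{equation}\label{inout}
\int_CW\rho\ge\int_{\Omega\setminus C}|W|\rho .
\end{equation}
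We use Lemma~\ref{lem:master} with the function $\eta$ in \eqref{weights}, and with $X=\chi e_r$ for $r<R$ and $X=0$ otherwise. Then $Y=rb\,e_r$, and the assumptions hold by Lemma~\ref{lem:bessel}. Bessel's equation gives
\begin{equation}\label{ode}
\chi'+\frac\chi r=1+\chi^2,\qquad w''+\Big(\frac1r-2\chi\Big)w'=\Big(\frac1{r^2}-\gamma\Big)w .
\end{equation}
Therefore, in $C$,
\[
\dv Y-2\eta-2\eta\chi^2=-\eta''-\Big(\frac1r-2\chi\Big)\eta'=W .
\]
Moreover $\nabla u+u\otimes X=z\nabla F$, $\curl u+X\times u=z\curl F$, and
\[
u\cdot(DY)u-\eta(X\cdot u)^2=au_r^2+bu_\theta^2=\sigma|F'|^2-(b-a)z^2F_r^2 .
\]
Thus \eqref{key} follows from \eqref{master} and \eqref{inout}.

If $F'=0$, then \eqref{key} shows that $\Omega\setminus C$ is a null set, hence $\Omega=C$, and that $F=ce_3$ for a constant $c\ne0$. By the boundary condition, the zero extension $c\mathbf 1_\Omega e_3$ of $F$ is curl-free in $D\times\R$. So $\mathbf 1_\Omega$ does not depend on $x'\in D$, and $\Omega$ is the product of $D$ and an interval.
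\end{proof}

In the presence of symmetry, the right-hand side of \eqref{key} is controlled by Lemma~\ref{lem:slice} below.

\begin{Thm}\label{thm:sym}
Let $\Omega\subset\R^3$ be a bounded convex domain which is invariant under at least two rotations different from the identity. Then
\[
\frac{\lambda_2^\Omega}{\lambda_1^\Omega}\le\frac{j_{1,1}^2}{j_{0,1}^2},
\]
and equality holds if and only if $\Omega$ is a short pillbox.
\end{Thm}

\begin{proof}
By scaling and Proposition~\ref{pro:pill}, we may assume that $\lambda_1=1$ and $\lambda_2\ge\beta^2$, and we have to show that $\Omega$ is a pillbox. Place the origin at the centroid of $\Omega$. The rotations preserving $\Omega$ form a closed subgroup of $SO(3)$ with at least three elements. Since $\lambda_1$ is simple, this group acts on $u$ through a continuous homomorphism into $\{\pm1\}$. The kernel is closed and non-trivial, so it contains a rotation $T$ of finite order $k\ge2$. We take the axis of $T$ as the $x_3$-axis.

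We have $u\circ T=Tu$. Hence $\rho\circ T=\rho$, so the axis is balanced, and
\[
\sum_{j=0}^{k-1}u_i\circ T^j=0\qquad\text{for }i=1,2 .
\]
Each horizontal section of $\Omega$ is convex and invariant under $T$. Applying Lemma~\ref{lem:slice} to $u_1$ and $u_2$ on almost every section, we find
\[
\int_C\sigma|F'|^2\le\int_Cp|\nabla'F'|^2 .
\]
All the other terms on the left of \eqref{key} are non-negative, so they vanish. In particular $\curl F=0$ and, since $a<b$, $F_r=0$. It follows that $\partial_r(rF_\theta)=0$. The sections of $C$ are convex and meet the axis, and $F$ is smooth, so $F_\theta=0$. By Proposition~\ref{pro:key}, $\Omega$ is a pillbox.
\end{proof}

The monotonicity properties of $w$ in the next proof go back to \cite{ab}. We write $f\asymp g$ if $f/g$ lies between two positive constants.

\begin{Lem}\label{lem:bessel}
The functions $\sqrt\eta$ and $b$ are Lipschitz on $[0,\infty)$, and $\sqrt\eta\,\chi$ is bounded. The function $W$ is bounded, and $\sup_{r\ge r_1}W<0$ for some $r_1<R$. On $(0,R)$ we have $p\asymp d^4$, $\sigma\asymp d^3$, and
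\begin{equation}\label{bessel}
a<b,\qquad \frac6d\le\frac\sigma p\le\frac{12}d .
\end{equation}
\end{Lem}

\begin{proof}
We use standard facts from \cite[Ch.~XV]{watson}. From $\chi=\sum_k2r/(j_{0,k}^2-r^2)$ and $\sum_kj_{0,k}^{-2}=1/4$ we get
\begin{equation}\label{chi}
\max\Big\{\frac r2,\frac{2r}d\Big\}\le\chi\le\frac{R^2r}{2d}.
\end{equation}
Let $\alpha_k=j_{1,k}/\beta$. Since $j_{1,k}<(k+\frac14)\pi$, $j_{0,k}>(k-\frac14)\pi$ and $\beta>9/7$, we have $R<\alpha_k<j_{0,k}$ for $k\ge2$. In the product expansions of $J_1(\beta r)$ and $J_0(r)$ the factors with $k=1$ coincide. Hence, on $[0,R]$,
\[
q:=\frac{rw'}w=1-2\sum_{n\ge1}r^{2n}\sum_{k\ge2}\big(\alpha_k^{-2n}-j_{0,k}^{-2n}\big).
\]
So $q$ is a decreasing concave function of $r^2$. Moreover $q(R)=0$ by \eqref{ode}, because $\chi$ has a pole at $R$. It follows that $q/d$ is increasing and bounded, and that $d/R^2\le q\le1$. By the last two inequalities, $w/r$ is decreasing and $(w/r)^2/d$ is increasing. Thus
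\[
m:=\frac{ww'}r=\Big(\frac wr\Big)^2q
\]
is decreasing, $m/d^2$ is increasing, and $m\asymp d$. Since $\eta(r)=\int_r^Rm(s)s\,ds$, we obtain
\begin{equation}\label{eta}
\frac{md}6\le\eta\le\frac{md}2 .
\end{equation}
In particular, $\eta/d^2$ is smooth and positive on $[0,R]$, and so is $z/d$. Since $b=2\eta\chi/r+m$, the claims on $\sqrt\eta$, $b$, $\sqrt\eta\,\chi$, $p$ and $\sigma$ follow. The function $W$ is continuous and bounded, and $W\le w(R)^2(R^{-2}-\gamma)<0$ for $r\ge R$.

We have $\sigma/p=2\chi/r+m/\eta$ and $R^2<6$, so the bounds on $\sigma/p$ follow from \eqref{chi} and \eqref{eta}. Finally, by \eqref{ode}, \eqref{chi} and \eqref{eta},
\begin{align*}
a-b=rb'-\eta\chi^2&=rm'-2rm\chi+\eta\Big(2+\chi^2-\frac{4\chi}r\Big)\\
&\le\chi(\eta\chi-2rm)\le rm\chi\Big(\frac{R^2}4-2\Big)<0 .\qedhere
\end{align*}
\end{proof}

For $k=2$ the next lemma is an instance of \cite[Thm.~4]{cer}. As we need rotations of any order, we repeat the argument of \cite{cer}.

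\begin{Lem}\label{lem:slice}
Let $K\subset\R^2$ be a bounded open convex set, invariant under a rotation $T$ of order $k\ge2$ about the origin. Let $f\in H^1(K)$ satisfy $\sum_{j=0}^{k-1}f\circ T^j=0$, and let $\varphi=f/z$. Then
\[
\int_{K\cap D}\sigma\varphi^2\le\int_{K\cap D}p|\nabla\varphi|^2 .
\]
\end{Lem}

\begin{proof}
The two integrands are $bf^2$ and $\eta|\nabla f+f\chi e_r|^2$, so both sides are continuous functions of $f\in H^1(K)$. We approximate $f$ by smooth functions and subtract their averages over the powers of $T$. Thus we may assume that $f\in C^\infty(\R^2)$ and that the condition on $f$ holds in all of $\R^2$. In particular $f(0)=0$.

Let $U=n\operatorname{dist}(\cdot,K)^2$, which is convex, of class $C^1$ and invariant under $T$. On each circle of radius $r<R$ we have $\int_0^{2\pi}\varphi e^{-U}d\theta=0$. For a convex $C^1$ function $U$ and under this condition, an inequality of Kolesnikov and Milman \cite{km}, in the form given in \cite[Prop.~6]{cer}, states that
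\begin{equation}\label{angular}
\int_0^{2\pi}(1-r\partial_rU)\varphi^2e^{-U}d\theta\le\int_0^{2\pi}(\partial_\theta\varphi)^2e^{-U}d\theta .
\end{equation}
Expanding $(\partial_r\varphi-\varphi/r)^2\ge0$ and using $p'=-r\sigma$, we get
\[
rp\,e^{-U}(\partial_r\varphi)^2\ge\partial_r\big(pe^{-U}\varphi^2\big)+r\Big(\sigma-p\,\frac{1-r\partial_rU}{r^2}\Big)e^{-U}\varphi^2 .
\]
The function $p\varphi^2=\eta f^2$ vanishes at $r=0$ and $r=R$. Integrating in $r$ and $\theta$ and using \eqref{angular} gives $\int_D\sigma\varphi^2e^{-U}\le\int_Dp|\nabla\varphi|^2e^{-U}$. We conclude by letting $n\to\infty$.
\end{proof}

\section{Flat domains and perturbed pillboxes}

Without symmetry, $F'$ need not have mean zero on the horizontal sections. By tilting the axis we can still make its mean over the whole of $C$ vanish. This is enough for the next theorem, whose proof uses Lemmas~\ref{lem:compact} and~\ref{lem:disk} below.

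\begin{Thm}\label{thm:flat}
\begin{itemize}
\item[(i)] There exists $\varepsilon>0$ such that \eqref{main} holds for every bounded convex domain $\Omega$ contained in a slab of width $\varepsilon(\lambda_1^\Omega)^{-1/2}$.
\item[(ii)] For every short pillbox $P$ there exists $\varepsilon>0$ such that \eqref{main} holds for every convex domain $\Omega$ at Hausdorff distance less than $\varepsilon$ from $P$.
\end{itemize}
\end{Thm}

\begin{proof}
Suppose that one of the statements is false. By Proposition~\ref{pro:pill} there are convex domains $\Omega_n$, none of which is a pillbox, with $\lambda_2^{\Omega_n}\ge\beta^2\lambda_1^{\Omega_n}$. In case (i) we may assume that $\lambda_1^{\Omega_n}=1$ and $\Omega_n\subset\{|x_3|<t_n\}$ with $t_n\to0$. In case (ii) we may assume that $\Omega_n\to P=D\times(-h/2,h/2)$ with $h\le\kappa R$. Let $u_n$ be normalized first eigenvectors, extended by zero, and let $\rho_n=|u_n|^2$.

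\medskip
\emph{Step 1. The numbers $\varepsilon_n=\|u_n'\|_{L^2}$ tend to zero.}
If $\lambda_1=1$, then $\|S\|_{L^1}\le2$ by \eqref{gaffney}. In case (i), identity \eqref{rellich} with $Y=x_3e_3$ therefore gives $\varepsilon_n^2\le2t_n$.

In case (ii), choose $s_n\to1$ with $s_nP\subset\Omega_n$. Let $v_n$ and $v$ be normalized first eigenvectors of $s_nP$ and $P$, extended by zero, with $v_n\to v$ in $L^2(\R^3)^3$. Let $\nabla\psi_n$ be the orthogonal projection of $v_n$ onto $\nabla H^1_0(\Omega_n)$. Every weak limit point of $\psi_n$ in $H^1(\R^3)$ belongs to $H_0^1(P)$, and $\dv v=0$ in $P$. Hence
\[
\int|\nabla\psi_n|^2=\int v_n\cdot\nabla\psi_n\to0 .
\]
Using $v_n-\nabla\psi_n$ as a trial field, we get $\limsup\lambda_1^{\Omega_n}\le1$.

By \eqref{gaffney}, $u_n$ is bounded in $H^1(\Omega_n)^3$. The domains $\Omega_n$ are uniformly Lipschitz, so $u_n$ is precompact in $L^2(\R^3)^3$. Every limit point has its curl in $L^2(\R^3)^3$, and is therefore an eigenvector of \eqref{pb} in $P$ with eigenvalue at most $1$. Hence $\lambda_1^{\Omega_n}\to1$ and, up to signs, $u_n\to v$ in $L^2$. Since $v'=0$, we get $\varepsilon_n\to0$. After rescaling, we may assume that $\lambda_1^{\Omega_n}=1$ in this case too.

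\medskip
\emph{Step 2. The limiting geometry.}
Let $\Gamma$ be a primitive of $w$. The function $\xi\mapsto\int\Gamma(|x'-\xi|)\rho_n$ is strictly convex and coercive on $\R^2$. Its unique critical point gives the unique vertical line that is balanced when taken as the axis. In the same way, for every unit vector $e$ there is a unique balanced axis with direction $e$, and it depends continuously on $e$.

Let $B_n=\{e\in\mathbb S^2:|e-e_3|\le\sqrt{\varepsilon_n}\}$. Take any sequence of directions in $B_n$, and use coordinates in which the corresponding balanced axis is the $x_3$-axis. In these coordinates we still have $u_n'\to0$ in $L^2$. Let $C_n$ and $F_n$ be as in Proposition~\ref{pro:key}. We claim that, along a subsequence, there are affine maps
\[
A_n(x',x_3)=(x',h_nx_3+\ell_n(x')),\qquad 0<h_n\le\kappa R,\quad\nabla\ell_n\to0,
\]
and a constant $c\ne0$ such that
\begin{equation}\label{claim}
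A_n^{-1}C_n\to Z:=D\times(0,1),\qquad\sqrt{h_n}\,F_n\circ A_n\to c\,\mathbf 1_Z\,e_3 .
\end{equation}
Here the sets converge in the Hausdorff distance, and the fields, extended by zero, converge in $L^2(\sigma\,dx)$.

In case (ii) the axes converge to the axis of $P$, and \eqref{claim} follows from Step~1 with $h_n=h$ and $\ell_n$ constant.

In case (i), inequality \eqref{key} gives
\begin{equation}\label{small}
\int_{C_n}p\big(|\nabla F_n|^2+|\curl F_n|^2\big)\to0,\qquad\int_{C_n}\rho_n\to1 .
\end{equation}
Suppose that $C_n\subset\{|x\cdot f-s|<t\}$ for a horizontal unit vector $f$. Apply \eqref{rellich} with $Y=\tau(x\cdot f-s)f$, where $\tau$ is the truncation at the levels $\pm t$. We obtain $\int_{C_n}u_{n,3}^2\le2t$. Hence the projections of $C_n$ on the $x'$-plane have width at least $1-o(1)$ in every direction, and so contain disks of a fixed radius.

Write $C_n=\{f_n(x')<x_3<g_n(x')\}$ with $f_n$ convex and $g_n$ concave, and let $h_n=\sup(g_n-f_n)$. The concave function $g_n-h_n$ lies below the convex function $f_n$, so there is an affine function $\ell_n$ between them. Then $A_n^{-1}C_n\subset Z$. Since the vertical extent of $C_n$ tends to zero, we have $h_n\to0$ and $\nabla\ell_n\to0$. Along a subsequence, $A_n^{-1}C_n$ converges to a compact convex set $K\subset\overline Z$. This set contains a vertical segment of length one and its projection contains a disk, so it has interior points.

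By \eqref{small} and Lemma~\ref{lem:compact}, a subsequence of $\sqrt{h_n}\,F_n\circ A_n$ converges to a constant field on $K$. This field has the form $ce_3$, because $u_n'\to0$. Since $\int W\rho_n\ge0$, Lemma~\ref{lem:bessel} shows that $\int_{\{r<r_1\}}\rho_n$ is bounded away from zero. Hence $c\ne0$.

It remains to identify $K$. Let $\psi\in C_c^\infty(D)$ and $i=1,2$. The boundary condition and \eqref{small} give
\[
\int_{C_n}F_n\cdot\curl(\psi e_i)=\int_{C_n}\psi e_i\cdot\curl F_n=o(\sqrt{h_n}).
\]
Dividing by $\sqrt{h_n}$ and passing to the limit, we get $\int_K\nabla'\psi=0$. So the length of the vertical chords of $K$ is constant over $D$. This length is a concave function with maximum one, hence $K=\overline Z$. The claim is proved.

\medskip
\emph{Step 3. Choice of the axis.}
For $e\in B_n$, let $C_n(e)$ be the set $C_n$ associated with the balanced axis of direction $e$, and let
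\[
M_n(e)=\int_{C_n(e)}\sigma F_n=\int_{C_n(e)}bz\,u_n .
\]
This vector depends continuously on $e$. Since \eqref{claim} applies to every sequence of directions, there is $c_0>0$ such that $|M_n(e)|\ge c_0|C_n(e)|^{1/2}$ for all large $n$ and all $e\in B_n$. On the other hand, in the original coordinates the horizontal part of $M_n(e)$ has length at most $\|bz\|_\infty\,\varepsilon_n|C_n(e)|^{1/2}$.

Consider the map $e\mapsto\pm M_n(e)/|M_n(e)|$, with the sign that makes the third component positive. For large $n$ it sends $B_n$ continuously into itself, so it has a fixed point by Brouwer's theorem. From now on we use the corresponding axis and coordinates. Then $\int_{C_n}\sigma F_n'=0$.

\medskip
\emph{Step 4. Conclusion.}
Let $N_n^2=\int_{C_n}\sigma|F_n'|^2$. Since $\Omega_n$ is not a pillbox, $N_n>0$ by Proposition~\ref{pro:key}. By \eqref{key} and Lemma~\ref{lem:compact}, a subsequence of $N_n^{-1}\sqrt{h_n}\,F_n'\circ A_n$ converges to a field $\Phi:Z\to\R^2$ with
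\[
\int_Z\sigma|\Phi|^2=1,\qquad\int_Z\sigma\Phi=0 .
\]
For any field $F$ we have $|\nabla'F_3|^2+|\partial_3F'-\nabla'F_3|^2\ge\frac12|\partial_3F'|^2$, and hence
\[
|\nabla F|^2+|\curl F|^2\ge|\nabla'F'|^2+\tfrac32|\partial_3F'|^2+(\partial_1F_2-\partial_2F_1)^2 .
\]
We insert this in \eqref{key} and recall that $h_n\le\kappa R$ and $\nabla\ell_n\to0$. By lower semicontinuity,
\begin{multline}\label{limit}
\int_Zp\Big(|\nabla'\Phi|^2+\frac3{2\kappa^2R^2}|\partial_3\Phi|^2+(\partial_1\Phi_2-\partial_2\Phi_1)^2\Big)\\
+\int_Z(b-a)z^2\Phi_r^2\le\int_Z\sigma|\Phi|^2 .
\end{multline}
Write $\Phi=\overline\Phi+\Psi$, where $\overline\Phi(x')$ is the average of $\Phi$ in $x_3$. Applying \eqref{disk1} to $\overline\Phi$ and \eqref{disk2} to $\Psi$ gives
\[
\int_Z\sigma|\Phi|^2\le\int_Zp|\nabla'\Phi|^2+\frac{15}{R^2}\int_Zp|\Psi|^2 .
\]
Moreover $\int_Zp|\partial_3\Phi|^2\ge\pi^2\int_Zp|\Psi|^2$, and
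\[
\frac{3\pi^2}{2\kappa^2}=\frac32\big(j_{1,1}^2-(j'_{1,1})^2\big)>16 .
\]
Thus \eqref{limit} forces $\partial_1\Phi_2=\partial_2\Phi_1$ and $\Phi_r=0$. Then $r\Phi_\theta$ does not depend on $r$. Since $\Phi$ is square integrable near the axis, $\Phi=0$, which is a contradiction.
\end{proof}

\begin{Lem}\label{lem:compact}
Let $K_n\subset D\times\R$ be open convex sets converging in the Hausdorff distance to a compact convex set $K$ with interior points. Let $z\varphi_n\in H^1(K_n)$, and assume that $\int_{K_n}\sigma\varphi_n^2+p|\nabla\varphi_n|^2$ is bounded. Then a subsequence of $\varphi_n$, extended by zero, converges strongly in $L^2(\sigma\,dx)$ and weakly in $H^1_{\rm loc}$ of the interior of $K$.
\end{Lem}

\begin{proof}
Fix an interior point $y$ of $K$. For large $n$ we have $(x-y)\cdot\nu\ge0$ on $\partial K_n$, so $\int_{K_n}\dv\big(d^3\varphi_n^2(x-y)\big)\ge0$. Since $\nabla d\cdot(x-y)\le2d-2R(R-|y'|)$, this gives
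\[
6R(R-|y'|)\int_{K_n}d^2\varphi_n^2\le9\int_{K_n}d^3\varphi_n^2+2\int_{K_n}d^3|\varphi_n||\nabla\varphi_n||x-y| .
\]
Recall that $\sigma\asymp d^3$ and $p\asymp d^4$. By the Cauchy--Schwarz inequality, $\int_{K_n}d^2\varphi_n^2$ is bounded. Then $d^2\varphi_n$ is bounded in $H^1(K_n)$, and hence in $L^6$, because the sets $K_n$ are uniformly Lipschitz. By H\"older's inequality, $\sigma\varphi_n^2$ is bounded in $L^{3/2}$, so it is uniformly integrable. We conclude by Rellich's theorem on compact subsets of the interior of $K$.
\end{proof}

\begin{Lem}\label{lem:disk}
Let $\varphi\in H^1_{\rm loc}(D)$ with $\int_D\sigma\varphi^2+p|\nabla\varphi|^2<\infty$. Then
\begin{align}
\int_D\sigma\varphi^2&\le\int_Dp|\nabla\varphi|^2\qquad\text{if }\int_D\sigma\varphi=0,\label{disk1}\\
\int_D\sigma\varphi^2&\le\int_Dp|\nabla\varphi|^2+\frac{15}{R^2}\int_Dp\varphi^2\qquad\text{in general.}\label{disk2}
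\end{align}
\end{Lem}

\begin{proof}
For a function $k(r)$, expanding $(\partial_r\varphi-k\varphi)^2\ge0$ gives
\begin{equation}\label{picone}
rp(\partial_r\varphi)^2\ge\partial_r(rpk\varphi^2)+r\Big(r\sigma k-p\Big(k'+\frac kr+k^2\Big)\Big)\varphi^2 .
\end{equation}
We integrate up to a radius $R'<R$, so that $\varphi$ may be assumed smooth by density, and then let $R'\to R$. In all the cases below $k(R')>0$, so the boundary term at $R'$ can be dropped.

For $k=r/R^2$, the bracket in \eqref{picone} is at least $\sigma-(\sigma d+3p)/R^2$. By \eqref{bessel} this is at least $\sigma-15p/R^2$, which proves \eqref{disk2}.

To prove \eqref{disk1}, let $\varphi_0(r)$ be the angular mean of $\varphi$ and let $r_0=R/\sqrt7$. Since $\int_D\sigma\varphi^2\le\int_D\sigma(\varphi-\varphi_0(r_0))^2$, it suffices by orthogonality to prove the inequality for $\varphi-\varphi_0$ and for $\varphi_0-\varphi_0(r_0)$. For the first function we use \eqref{picone} with $k=1/r$, together with Wirtinger's inequality on circles.

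The second function vanishes at $r_0$. We use \eqref{picone} with $k=\psi'/\psi$, where $\psi=r_0^2-r^2$ on $(0,r_0)$ and $\psi=r-r_0$ on $(r_0,R)$. The bracket equals $-(rp\psi')'/(r\psi)$. It is at least $\sigma$ provided that
\[
4p\ge(r_0^2+r^2)\sigma\quad\text{on }(0,r_0),\qquad rr_0\sigma\ge p\quad\text{on }(r_0,R).
\]
Both conditions follow from \eqref{bessel}, because $d(r_0)=6r_0^2$.
\end{proof}

\begin{Rem}
The constants $\varepsilon$ in Theorem~\ref{thm:flat} come from a compactness argument and are not explicit. By Proposition~\ref{pro:pill} and Theorem~\ref{thm:three}, the supremum of $\lambda_2^\Omega/\lambda_1^\Omega$ over all bounded convex domains lies in $[\beta^2,3]$. Whether it equals $\beta^2$ remains open.
\end{Rem}

\end{document}
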